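\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\phi{\varphi}
\def\eps{\varepsilon}
\def\Sin{s_{\text{in}}}
\def\dmax{d_{\max}}
\def\qmin{q_{\min}}
\def\Js{J_{\mathrm{stat}}}
\def\Jd{J_{\mathrm{dyn}}}
\def\Jc{J_{\alpha}}
\def\dt{\,\mathrm{d}t}
\def\glu{\mathrm{g}}
\def\vit{\mathrm{v}}

\title{\LARGE \bf
A sharp factor-four bound on overyielding in controlled
algal-bacterial cascades with concave kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much time-varying control can add to the best steady-state
productivity of a microbial consortium. In a continuous bioreactor, a
cascade of $n$ bacterial strains converts glucose into a vitamin that
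limits algal growth. The controls are the dilution rate and the
allocation of each strain between growth and secretion. Kinetics are
increasing and concave, and dilution is the only loss. We prove that
long-run algal productivity never exceeds four times the static optimum,
whatever the number of strains, the kinetics and the yields. The constant
is sharp. For identical strains, an explicit cyclic bang-bang control
approaches it as $n\to\infty$, whereas the gain available at constant
dilution vanishes. For cross-feeding networks of arbitrary topology, with
one substrate and one product per strain and path-independent yields, the
bound holds with the constant $64$.
\end{abstract}

\section{Introduction}\label{intro}

A synthetic consortium distributes the steps of a biosynthetic pathway
among several populations, each feeding on what another secretes
\cite{tsoi}. The productivity of such communities is usually analyzed at
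steady state \cite{harvey,martinez}. Yet both the flow through the reactor
and, by optogenetics, the metabolism of the strains can be varied in time.
It is therefore important to know how much is lost by restricting the
design to steady states.

Asswad, Djema, Bernard, Gouz\'e and Cinquemani \cite{asswad} raised this
question for a bacterium that supplies a vitamin to a microalga. They
compared a Static Optimal Control Problem (SOCP) with a Dynamic one
(DOCP). Their numerical solution of the DOCP is cyclic, and over twenty
days it harvests about $6\%$ or $17\%$ more than the static solution,
depending on the initial state. This effect is called
\textit{overyielding}. The later work \cite{asswad2} develops the static
side of the problem. Neither paper determines how large the effect can be
for other parameters or for larger consortia.

The theory of periodic control does not settle this either. The $\pi$-test
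\cite{bittanti} detects improvement by small oscillations near a given
equilibrium. Global results are available for scalar dynamics and for the
single-species chemostat under integral constraints \cite{bayen1,bayen2}.
Periodic forcing was recently shown to bring no gain, relative to constant
inputs with the same mean, in the ribosome flow model \cite{massas1} and
in feedforward cascades of linear filters and increasing concave maps
\cite{massas2}. In a consortium, however, each flux is a biomass times a
function of a substrate. Both factors evolve, and the flux is not concave
in the state. Computations for batch cultures of one species suggest that
dynamic allocation can bring substantial gains \cite{stjohn}. We know of
no earlier bound on the gain of a consortium that is uniform in its size
and parameters.

In this paper, we extend the model of \cite{asswad} from one bacterial
strain to $n$ strains in series, with arbitrary increasing concave kinetics
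and, as in \cite{asswad}, no mortality. Let $\Js$ and $\Jd$ be the best
steady and long-run average productivities. Theorem~\ref{th:four} states
that
\[
\Jd\le 4\Js .
\]
It holds on every finite horizon as well, up to one reactor content, for
initial states that contain no more material than the feed.
Theorem~\ref{th:sharp} shows that $\Jd/\Js\to4$ as $n\to\infty$ for every
fixed choice of identical strains. If the dilution rate must be constant,
the corresponding ratio tends to $1$. Finally, Theorem~\ref{th:net} gives
$\Jd\le64\Js$ for networks with branches and cycles, provided that each
strain has one substrate and one product and that yields are
path-independent. The upper bounds cover the consortium of \cite{asswad},
but we do not claim that $4$ is the best constant for a fixed $n$.

Both upper bounds rest on a small system of inequalities that we call a
\textit{budget}. Every productive trajectory provides a budget, and every
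budget provides a productive steady state. We use first-contact arguments
of the kind familiar from cooperative systems \cite{smith}, a running
deficit similar to the backlog of network calculus \cite{leboudec}, and
the max-flow min-cut theorem \cite{ford}. The extremal control applies the
classical two-stage strategy, growth followed by production \cite{klamt},
to each strain in turn.

Section~\ref{model} presents the model and Section~\ref{pb} the control
problems. Sections~\ref{socp} and~\ref{docp} treat the SOCP and the DOCP
and establish the factor four. Section~\ref{long} compares the two
problems for long cascades, Section~\ref{net} deals with networks, and
Section~\ref{conclusion} concludes.

\section{Microbial cascade model and analysis}\label{model}

Let $s_0$ be the glucose concentration. For $i=1,\dots,n$, strain $i$ has
biomass $e_i$, consumes $s_{i-1}$ and secretes $s_i$. It devotes a
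fraction $\alpha_i(t)$ of its resources to secretion. The last metabolite
$s_n$ is the vitamin. The algae have biomass $c$ and internal vitamin
quota $q\ge\qmin$. With dilution rate $d(t)$, the dynamics are
\begin{align*}
\dot s_0&=d(\Sin-s_0)-U_1,\\
\dot e_i&=(1-\alpha_i)\phi_i(s_{i-1})e_i-de_i,\\
\dot s_i&=\alpha_i\beta_i\phi_i(s_{i-1})e_i-U_{i+1}-ds_i,\\
\dot q&=\rho(s_n)-\mu(q)q,\\
\dot c&=\mu(q)c-dc,
\end{align*}
where $U_i=\phi_i(s_{i-1})e_i/\gamma_i$ for $i\le n$ and
$U_{n+1}=\rho(s_n)c$. The constants $\Sin,\qmin,\beta_i,\gamma_i$ are
positive. The following assumption is in force throughout.

\smallskip\noindent\textbf{(A)} \textit{The functions $\phi_i$, $\rho$ and
$\mu(\qmin+\cdot)$ are $C^1$, concave and strictly increasing on
$[0,\infty)$, and they vanish at $0$.}\smallskip

The model of \cite{asswad} is the case $n=1$, with Monod functions
$\phi_1,\rho$ and the Droop function $\mu(q)=\mu_{\max}(1-\qmin/q)$.

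\subsection{Normalization and mass balance}

Let $Y_0=\Sin$ and $Y_i=\beta_i\gamma_iY_{i-1}$, and set
\[
p_i=\frac{s_{i-1}}{Y_{i-1}},\quad x_i=\frac{e_i}{\gamma_iY_{i-1}},\quad
w=\frac{qc}{Y_n},\quad z=\frac{\qmin c}{Y_n}.
\]
We call $p_1,\dots,p_{n+1}$ the \textit{pools}. From now on $\phi_i$,
$\rho$ and $\mu$ stand for the rescaled functions
$\phi_i(Y_{i-1}\,\cdot)$, $\rho(Y_n\,\cdot)/\qmin$ and
$\mu(\qmin\,\cdot)$, so that $\mu(1)=0$. With the fluxes
$F_i=\phi_i(p_i)x_i$ for $i\le n$ and $F_{n+1}=\rho(p_{n+1})z$, the system
becomes
\begin{align}
\dot p_1&=d(1-p_1)-F_1,\label{eq:p1}\\
\dot x_i&=(1-\alpha_i)F_i-dx_i,\label{eq:x}\\
\dot p_{i+1}&=\alpha_iF_i-F_{i+1}-dp_{i+1},\label{eq:p}\\
\dot w&=F_{n+1}-dw,\label{eq:w}\\
\dot z&=\mu(w/z)z-dz.\label{eq:z}
\end{align}
For $i=1,\dots,n+1$, the mass located at or after pool $i$ is
\[
N_i=\sum_{j=i}^n(p_j+x_j)+p_{n+1}+w .
\]
These quantities satisfy
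\begin{equation}\label{eq:N}
\dot N_1=d(1-N_1),\qquad \dot N_{i+1}=\alpha_iF_i-dN_{i+1}.
\end{equation}
We work in the forward invariant set
\[
\Omega=\{p_i\ge0,\ x_i\ge0,\ 0<z\le w,\ N_1\le1\}.
\]
The last condition says that the reactor contains no more material than
the feed. By \eqref{eq:N}, $N_1=1$ at every equilibrium or periodic
solution with nonzero dilution.

\subsection{Two elementary facts}

\begin{remark}\label{rk:conc}
If $g$ is one of $\phi_i$, $\rho$, $\mu(1+\cdot)$, then
$g(\lambda p)\ge\lambda g(p)$ for $\lambda\in[0,1]$. In particular,
$\mu(w/z)z\le\mu(1+w-z)$ on $\Omega$.
\end{remark}

\begin{remark}\label{rk:max}
Let $t>0$, and let $g$ be absolutely continuous with $g\le g(t)$ on
$[0,t]$. If $\dot g\le G$ almost everywhere and $G$ is continuous, then
$G(t)\ge0$. Otherwise $g$ would be strictly decreasing just before $t$.
\end{remark}

\section{Optimal Control Problems}\label{pb}

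Fix $\dmax\in(0,\infty)$. Admissible controls are measurable functions
with $\alpha_i(t)\in[0,1]$ and $d(t)\in[0,\dmax]$. The algal output $dc$
equals $dz$ times the constant $Y_n/\qmin$, so we take $dz$ as the
productivity.

\subsection{Static Optimal Control Problem (SOCP)}

The static value is
\begin{equation}\tag{SOCP}
\Js=\sup\, dz ,
\end{equation}
where the supremum is over constant admissible controls and the associated
equilibria of \eqref{eq:p1}--\eqref{eq:z} in $\Omega$. In \cite{asswad}
the static problem has no constraint $d\le\dmax$. Dropping it can only
increase $\Js$, so our upper bounds apply to that version too.

\subsection{Dynamic Optimal Control Problem (DOCP)}

The DOCP is to maximize the harvest
\begin{equation}\tag{DOCP}
H(t_f)=\int_0^{t_f}d(t)z(t)\dt
\end{equation}
over admissible controls. Its long-run value is
\[
\Jd=\sup\,\limsup_{t_f\to\infty}H(t_f)/t_f ,
\]
with the supremum over admissible controls and initial states in $\Omega$.
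We write $\Jc$ for the same supremum when $d$ is constant and only the
$\alpha_i$ may vary. Clearly $\Js\le\Jc\le\Jd$.

\section{SOCP analysis: from budgets to equilibria}\label{socp}

A \textit{budget of level} $P>0$ consists of positive numbers
$\sigma_1,\dots,\sigma_n,y,m,\omega$ such that, with
$S=\sum_i\sigma_i$ and $\tau=\sum_i1/\phi_i(\sigma_i)$,
\begin{align}
S+y+\omega&\le1, & m+P\tau&\le\omega,\label{eq:b1}\\
\omega\rho(y)&\ge P, & \mu(1+m)&\ge P.\label{eq:b2}
\end{align}
One may think of $\sigma_i$ as pool levels, of $y$ as free vitamin and of
$m$ as stored vitamin. The term $P\tau$ is the bacterial biomass needed to
carry the flux $P$ through all stages at these pool levels. A budget
ignores washout. The next result shows that washout costs at most a factor
of four.

\begin{proposition}\label{pr:static}
If a budget of level $P\le\dmax$ exists, then $\Js\ge P/4$.
\end{proposition}
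\begin{proof}
Let $\kappa=\min(1,2\omega)$ and $d=\kappa P/(2\omega)\le P$. For
$i=1,\dots,n+1$, define the decreasing sequences
\[
A_i=1-\kappa\sum_{j<i}\sigma_j,\qquad
B_i=1-\frac{P}{2\omega}\sum_{j<i}\frac1{\phi_j(\sigma_j)} .
\]
By \eqref{eq:b1} we have $m\le\omega\le1$ and
\begin{equation}\label{eq:AB}
A_{n+1}\ge1-\kappa+\kappa(\omega+y),\qquad B_{n+1}\ge\frac{1+m}2 .
\end{equation}
Thus all $A_i$ and $B_i$ lie in $(0,1]$.

\textit{Bacterial stages.} For $i\le n$, set $p_i=\kappa B_i\sigma_i$ and
$\alpha_i=1-d/\phi_i(p_i)$. Remark~\ref{rk:conc} gives
\[
\frac d{\phi_i(p_i)}\le\frac{d}{\kappa B_i\phi_i(\sigma_i)}
=\frac{B_i-B_{i+1}}{B_i},
\]
so $B_{i+1}/B_i\le\alpha_i<1$. Starting from $N_1=1$, define
\[
x_i=(1-\alpha_i)(N_i-p_i),\qquad N_{i+1}=\alpha_i(N_i-p_i).
\]
If $N_i\ge A_iB_i$, then $N_i-p_i\ge A_{i+1}B_i>0$, and hence
$N_{i+1}\ge A_{i+1}B_{i+1}$. By induction, all $x_i$ are positive and
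$N_{n+1}\ge A_{n+1}B_{n+1}$.

\textit{Algal stage.} Since $d\le P\le\mu(1+m)$, there is $Q\in(1,1+m]$
with $\mu(Q)=d$. As $\kappa Q/2\le1$, \eqref{eq:b2} and
Remark~\ref{rk:conc} give
\[
dQ\le(\kappa Q/2)\rho(y)\le\rho(\kappa Qy/2).
\]
Hence there is $p_{n+1}\in(0,\kappa(1+m)y/2]$ with $\rho(p_{n+1})=dQ$. Set
$w=N_{n+1}-p_{n+1}$ and $z=w/Q$. By \eqref{eq:AB},
\[
w\ge(1-\kappa+\kappa\omega)\frac{1+m}2,\qquad
z\ge\frac{1-\kappa+\kappa\omega}2>0 .
\]

By construction $F_i=d(N_i-p_i)$ for $i=1,\dots,n+1$ and $\mu(w/z)=d$.
The right-hand sides of \eqref{eq:p1}--\eqref{eq:z} therefore vanish, and
we have an equilibrium in $\Omega$ with
\[
dz\ge\frac P4\cdot\frac{\kappa(1-\kappa+\kappa\omega)}{\omega}.
\]
The last fraction equals $1$ if $\kappa=1$, and $1+(1-2\omega)^2$ if
$\kappa=2\omega$.
\end{proof}

\section{DOCP analysis: from trajectories to budgets}\label{docp}

Time averages do not directly give a budget, because a strain and its
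substrate may peak together. We read each entry of the budget at its own,
suitably chosen, time.

\subsection{Extraction of a budget}

\begin{proposition}\label{pr:dyn}
Let $P>0$. If an admissible trajectory in $\Omega$ satisfies
$H(t_f)>1+Pt_f$, then $P<\dmax$ and a budget of level $P$ exists.
\end{proposition}
\begin{proof}
The first claim follows from $H(t_f)\le\dmax t_f$. Choose $\eta>0$ so
small that the deficit
\[
\Delta(t)=1+\eta+Pt-H(t)
\]
is negative at $t_f$.

\textit{Step 1: stored vitamin.} The function $z-\Delta$ is negative at
$0$ and positive at $t_f$. Let $t_1>0$ be its first zero. Then $\Delta>0$
on $[0,t_1]$. The derivative of $z-\Delta$ is $\mu(w/z)z-P$. By
Remarks~\ref{rk:conc} and~\ref{rk:max}, the number $m=w(t_1)-z(t_1)$
satisfies $\mu(1+m)\ge P$. In particular $m>0$.

\textit{Step 2: free vitamin.} The function $w-\Delta$ is negative at $0$
and equals $m$ at $t_1$. Let $t_2\in(0,t_1]$ be the first time at which it
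equals $m$. Its derivative is
\[
F_{n+1}-d(w-z)-P\le\rho(p_{n+1})w-P .
\]
Set $y=p_{n+1}(t_2)$ and $\delta=\Delta(t_2)>0$, so that
$w(t_2)=\delta+m$. Remark~\ref{rk:max} yields
\begin{equation}\label{eq:y}
(\delta+m)\rho(y)\ge P ,
\end{equation}
and so $y>0$.

\textit{Step 3: bacterial stages.} Fix $\theta\in(0,1]$ and define
\begin{gather*}
\Lambda(t)=H(t)-H(t_2)+\theta P(t_2-t),\\
M_i=\max_{[0,t_2]}(N_i+\Lambda),\qquad i=1,\dots,n+1 .
\end{gather*}
On $[0,t_2]$ we have
\[
\Lambda=\theta(\delta-\Delta)+(1-\theta)(H-H(t_2))\le\theta\delta .
\]
Together with $\Lambda(t_2)=0$, this gives
\begin{equation}\label{eq:ends}
M_1\le1+\theta\delta,\qquad M_i\ge y+\delta+m\quad\text{for all }i.
\end{equation}
Moreover $\Lambda(0)\le Pt_2-H(t_2)=\delta-1-\eta$. Hence
$N_i(0)+\Lambda(0)<\delta$, and no $M_i$ is attained at time $0$.

Let $i\le n$, and let $t>0$ be a time at which $M_{i+1}$ is attained. By
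\eqref{eq:N} and $N_{i+1}\ge z$, the derivative of $N_{i+1}+\Lambda$ is at
most $F_i-\theta P$. Remark~\ref{rk:max} gives
$\phi_i(p_i(t))x_i(t)\ge\theta P$. Since $N_i=N_{i+1}+p_i+x_i$, we obtain
\begin{equation}\label{eq:gap}
\begin{split}
M_i-M_{i+1}&\ge p_i(t)+x_i(t)\\
&\ge\min_{0<\sigma\le1}\Big(\sigma+\frac{\theta P}{\phi_i(\sigma)}\Big).
\end{split}
\end{equation}
By (A), $1/\phi_i$ is strictly convex and tends to infinity at $0$. The
minimum is thus attained at a unique point $\sigma_i(\theta)$, which
depends continuously on $\theta$. Let $S(\theta)$ and $\tau(\theta)$ be the
associated sums. Adding \eqref{eq:gap} over $i$ and using \eqref{eq:ends},
\begin{equation}\label{eq:sum}
S(\theta)+\theta\big(P\tau(\theta)-\delta\big)+y+\delta+m\le1 .
\end{equation}

\textit{Step 4: choice of $\theta$.} The numbers $m,y,\delta$ do not depend
on $\theta$. As $\theta\to0$, the minimum in \eqref{eq:gap} tends to $0$.
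So $\sigma_i(\theta)\to0$ and $\tau(\theta)\to\infty$. If
$P\tau(1)\ge\delta$, take $\theta=1$. Otherwise take $\theta\in(0,1)$ with
$P\tau(\theta)=\delta$. In both cases $P\tau\ge\delta$ and
$\theta(P\tau-\delta)=P\tau-\delta$. Set $\omega=m+P\tau\ge m+\delta$. Then
\eqref{eq:sum} gives \eqref{eq:b1}, while \eqref{eq:y} and Step~1 give
\eqref{eq:b2}.
\end{proof}

\subsection{The factor four}

\begin{theorem}\label{th:four}
Assume (A). For every $n\ge1$, every initial state in $\Omega$, every
admissible control and every $t_f>0$,
\begin{equation}\label{eq:four}
H(t_f)\le4\Js\,t_f+1 .
\end{equation}
In particular, $\Jd\le4\Js$.
\end{theorem}
\begin{proof}
If \eqref{eq:four} fails, then $H(t_f)>1+Pt_f$ for some $P>4\Js$.
Propositions~\ref{pr:dyn} and~\ref{pr:static} give $\Js\ge P/4$, a
contradiction.
\end{proof}

In the original units, the additive term is $Y_n/\qmin$, the largest algal
concentration in $\Omega$. It accounts for harvesting what the reactor
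holds initially.

The proof of Proposition~\ref{pr:dyn} uses the feed only through
$N_1\le1$. Hence \eqref{eq:four} remains true if the feed concentration,
which is a further decision variable in \cite{asswad2}, also varies in time
within $[0,\Sin]$.

\section{Long cascades: comparison of DOCP and SOCP}\label{long}

In this section the strains are identical in normalized units, that is,
$\phi_i=\phi$. This is the case for equal kinetics and
$\beta_i\gamma_i=1$. We keep $\phi$, $\rho$, $\mu$ and $\dmax$ fixed, let
$n\to\infty$, and write $a=\phi'(0)>0$.

\subsection{Constant dilution rate}

\begin{lemma}\label{lem:const}
$\limsup_{n\to\infty}n^2\Jc\le a/16$.
\end{lemma}
\begin{proof}
Consider a trajectory with constant $d$ and
$J=\limsup H(t_f)/t_f>0$. Let $\nu_i=\limsup_{t\to\infty}N_i(t)$. Then
$1\ge\nu_1\ge\dots\ge\nu_{n+1}\ge J/d$. Since $F_i\le ap_ix_i$,
\[
\dot N_{i+1}\le\tfrac a4(N_i-N_{i+1})^2-dN_{i+1}.
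\]
It follows that
\begin{equation}\label{eq:nu}
\nu_i-\nu_{i+1}\ge2\sqrt{d\nu_{i+1}/a}.
\end{equation}
Indeed, suppose that \eqref{eq:nu} fails. For some small $\eta>0$ and all
large times, $N_{i+1}\ge\nu_{i+1}-\eta$ then implies
$\dot N_{i+1}\le-\eta$. So eventually $N_{i+1}\le\nu_{i+1}-\eta$, contrary
to the definition of $\nu_{i+1}$.

Let $b=\sqrt{J/a}$, fix an integer $1\le j<n$, and set
$r=\sqrt{\nu_{n+1-j}}$. Each difference in \eqref{eq:nu} is at least $2b$,
so $r^2\ge2jb$. Also $\sqrt{d/a}\ge b/r$. For $i\le n-j$ we have
$\nu_{i+1}\ge r^2$. Using \eqref{eq:nu} and
$\sqrt{1+2\xi}\ge1+\xi-\xi^2/2$ for $\xi\ge0$, we get
\[
\sqrt{\nu_i}-\sqrt{\nu_{i+1}}\ge\frac br\Big(1-\frac b{2r^2}\Big)
\ge\frac br\Big(1-\frac1{4j}\Big).
\]
With $L=(n-j)(1-1/(4j))$, summation gives $1\ge r+Lb/r\ge2\sqrt{Lb}$. Thus
$J\le a/(16L^2)$, and we take $j=\lfloor\sqrt n\rfloor$.
\end{proof}

\subsection{A cyclic bang-bang control}

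Define
\begin{gather*}
x_*=\frac1{2n},\qquad\eps=n^{-1/4},\qquad a_n=\frac{\phi(\eps^2)}{\eps^2},\\
V=(1-3\eps)x_*a_n,\qquad T=\frac{n+2+2\eps^{-2}}V .
\end{gather*}
Note that $a_n\le a$ and $a_n\to a$. The control alternates between two
phases.

\textit{Batch phase}, of length $T$. Set $d=0$. Each strain grows
($\alpha_i=0$) while $x_i<x_*$, and secretes ($\alpha_i=1$) once
$x_i=x_*$. From then on $x_i$ is constant, so $\alpha_i$ switches at most
once during this phase.

\textit{Harvest phase}, of length $\ln(1/\eps)/\dmax$. Set $d=\dmax$ and
$\alpha_i=1$ for all $i$.

During the batch phase, the fresh substrate travels down the cascade as a
wave. About half of it becomes bacteria and the other half reaches the
algae.

\begin{lemma}\label{lem:wave}
With this control and a suitable initial state in $\Omega$,
\[
\liminf_{t_f\to\infty}\frac{H(t_f)}{t_f}\ge(1-o(1))\frac a{4n^2}
\quad\text{as }n\to\infty .
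\]
\end{lemma}
\begin{proof}
Take $n$ so large that $\eps\le1/8$ and
\begin{equation}\label{eq:large}
\tfrac\eps4\min\{\rho(1),\mu(2)\}\ge x_*a,\qquad
x_*\phi(1)\le\eps\dmax .
\end{equation}
Let $\Sigma$ be the nonempty set of states in $\Omega$ with
\[
N_1=1,\quad N_2\le2\eps,\quad z\ge\eps/4,\quad
x_i=\eps x_*\ \text{for all }i .
\]
We show that a cycle starting in $\Sigma$ returns to $\Sigma$ and harvests
at least $(1-\eps)(1/2-\eps)$.

\textit{Step 1: drainage of the pools.} Consider the batch phase $[0,T]$.
Treat the stored vitamin as one more pool $p_{n+2}=w-z$, with outflow
$F_{n+2}=\mu(w/z)z$. Let $R_0=0$ and $R_i=p_1+\dots+p_i$, so that
$\dot R_i\le-F_i$. Let $\ell_i=(x_*-x_i)/\eps$ for $1\le i\le n$, and
$\ell_{n+1}=\ell_{n+2}=0$. Then $0\le\ell_i\le\eps^3/2$. We claim that, for
$1\le i\le n+2$,
\begin{equation}\label{eq:drain}
\dot R_i+\dot\ell_i\le-x_*a_n\min(p_i,\eps^2).
\end{equation}
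Let $i\le n$. While $x_i=x_*$, we have $\dot R_i\le-x_*\phi(p_i)$. While
$x_i<x_*$, we have $\dot\ell_i=-F_i/\eps\le-x_*\phi(p_i)$, because
$x_i\ge\eps x_*$. In both cases \eqref{eq:drain} follows from
$\phi(p)\ge a_n\min(p,\eps^2)$. For the last two pools, $z$ is
nondecreasing, so $\eps/4\le z\le1$. Remark~\ref{rk:conc} gives
\begin{gather*}
F_{n+1}\ge\tfrac\eps4\rho(1)p_{n+1},\\
F_{n+2}\ge z\mu(1+p_{n+2})\ge\tfrac\eps4\mu(2)p_{n+2},
\end{gather*}
and \eqref{eq:drain} follows from \eqref{eq:large}.

We also have
\begin{equation}\label{eq:front}
\ell_i>0\ \Longrightarrow\ R_i\ge1/4 .
\end{equation}
Indeed, if $\ell_i>0$, strain $i$ has not yet secreted in this phase. So
$N_{i+1}$ still has its initial value, which is at most $2\eps$, and
$R_i=1-N_{i+1}-\sum_{j\le i}x_j\ge1/2-2\eps$.

\textit{Step 2: a travelling barrier.} Let
$f(\xi)=\eps\ln(1+e^{\eps\xi})$. This function is positive, increasing and
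convex, with $f(\xi)\ge\eps^2\xi$ and $f(0)<\eps$. Its derivative
$f'(\xi)=\eps^2/(1+e^{-\eps\xi})$ is less than $\eps^2$, and
\begin{equation}\label{eq:f}
f(\xi)-f(\xi-1)\ge f'(\xi-1)\ge(1-\eps)f'(\xi).
\end{equation}
Put $\xi_i(t)=i+2\eps^{-2}-Vt$. We claim that
\begin{equation}\label{eq:bar}
R_i+\ell_i<f(\xi_i)\quad\text{on }[0,T],\quad 1\le i\le n+2 .
\end{equation}
This holds at $t=0$, where $f(\xi_i)>2$. Suppose that equality first occurs
at a time $t$ and an index $i$. At that time $R_{i-1}\le f(\xi_i-1)$, so
\eqref{eq:f} gives $p_i\ge(1-\eps)f'(\xi_i)-\ell_i$.

If $\ell_i>0$, then $f(\xi_i)\ge1/4>f(0)$ by \eqref{eq:front}. Hence
$\xi_i>0$, $f'(\xi_i)\ge\eps^2/2$ and $\ell_i\le\eps f'(\xi_i)$. The last
inequality is trivial if $\ell_i=0$. Therefore
\[
\min(p_i,\eps^2)\ge(1-2\eps)f'(\xi_i)\quad\text{at time }t .
\]
By \eqref{eq:drain}, the derivative of $R_i+\ell_i-f(\xi_i)$ is at most the
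continuous function $Vf'(\xi_i)-x_*a_n\min(p_i,\eps^2)$, which is negative
at $t$. This contradicts Remark~\ref{rk:max} and proves \eqref{eq:bar}.

Since $\xi_{n+2}(T)=0$, we get $R_i(T)<\eps$ for all $i$. By
\eqref{eq:front}, $x_i(T)=x_*$ for all $i$. Then $N_1=1$ gives
$z(T)\ge1/2-\eps$.

\textit{Step 3: harvest.} In the harvest phase $\dot z\ge-\dmax z$. The
harvest is thus at least $(1-\eps)z(T)$, and the final value of $z$ is at
least $\eps z(T)\ge\eps/4$. Each $x_i$ decays exactly to $\eps x_*$. Finally
$\dot N_2\le x_*\phi(1)-\dmax N_2$, so the final value of $N_2$ is at most
$2\eps$ by \eqref{eq:large}. The state is back in $\Sigma$.

Each cycle therefore harvests at least $1/2-o(1)$ and lasts
$(1+o(1))\,2n^2/a$.
\end{proof}

\subsection{Sharpness of the constant}

\begin{theorem}\label{th:sharp}
Fix $\dmax>0$ and normalized kinetics $\phi,\rho,\mu$ satisfying (A). For
the cascade of $n$ strains with $\phi_i=\phi$, as $n\to\infty$,
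\[
n^2\Js\to\frac a{16},\qquad n^2\Jc\to\frac a{16},\qquad
n^2\Jd\to\frac a4 .
\]
Thus $\Jd/\Js\to4$ and $\Jc/\Js\to1$. The constant $4$ in
Theorem~\ref{th:four} cannot be lowered, and the cyclic control above is
asymptotically optimal.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:wave}, Theorem~\ref{th:four} and Lemma~\ref{lem:const} give
\[
\tfrac a4-o(1)\le n^2\Jd\le4n^2\Js\le4n^2\Jc\le\tfrac a4+o(1).\qedhere
\]
\end{proof}

In particular, the constant is already sharp for Monod and Droop kinetics,
under any positive bound on the dilution rate.

\section{Cross-feeding networks}\label{net}

We now allow a finite set of pools, including distinct pools $\glu$
(glucose) and $\vit$ (vitamin), and a finite set of strains. Strain $i$
consumes pool $i^-$ and secretes into pool $i^+$. The strains are thus the
edges of a directed graph, which may have branches, parallel edges and
cycles.

We assume that yields are \textit{path-independent}: there are weights
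$Y_j>0$ with $\beta_i\gamma_i=Y_{i^+}/Y_{i^-}$ for all $i$. This is
automatic for a cascade. Normalize as in Section~\ref{model}, with
$Y_\glu=\Sin$, and let $F_i=\phi_i(p_{i^-})x_i$. Equations \eqref{eq:x} and
\eqref{eq:z} are unchanged, $\dot w=\rho(p_\vit)z-dw$, and
\begin{align*}
\dot p_j={}&d(\mathbf 1_{j=\glu}-p_j)+\sum_{i^+=j}\alpha_iF_i\\
&-\sum_{i^-=j}F_i-\mathbf 1_{j=\vit}\,\rho(p_\vit)z .
\end{align*}
The set $\Omega$ and the values $\Js$, $\Jd$ are defined as before, with
the total mass $\sum_jp_j+\sum_ix_i+w$ in place of $N_1$.

The proof of Proposition~\ref{pr:dyn} relies on the ordering of the stages.
Here we use instead the fact that biomass decreases only by dilution.

\begin{theorem}\label{th:net}
Consider such a network, with path-independent yields and kinetics
satisfying (A). Every admissible trajectory in $\Omega$ satisfies
\[
H(t_f)\le64\Js\,t_f+1\quad\text{for all }t_f>0 .
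\]
In particular, $\Jd\le64\Js$.
\end{theorem}
\begin{proof}
Fix $t_1>0$. On $[0,t_1]$, let $\psi(t)=\exp(-\int_t^{t_1}d)$, so that
$0<\psi\le1$ and $\dot\psi=d\psi$. Let $W=\int_0^{t_1}\sqrt\psi\dt$. We
first prove that
\begin{equation}\label{eq:point}
z(t_1)\le\psi(0)+32\Js W .
\end{equation}
Set $P=(z(t_1)-\psi(0))/W$. We may assume $P>0$. Since
$1-\psi(0)=\int_0^{t_1}d(t)\psi(t)\dt\le\dmax W$, we have $P\le\dmax$.

Let $\bar p_j$ and $\bar u$ be the means of $p_j$ and $w-z$ for the
probability density $\sqrt\psi/W$ on $[0,t_1]$. Then
$\sum_j\bar p_j+\bar u\le1$.

\textit{Step 1: algae.} Both $\psi w$ and $\psi z$ increase by at least
$PW$ over $[0,t_1]$. Their derivatives are at most $\sqrt\psi\,\rho(p_\vit)$
and $\sqrt\psi\,\mu(1+w-z)$, respectively, the latter by
Remark~\ref{rk:conc}. Jensen's inequality gives
\begin{equation}\label{eq:alg}
\rho(\bar p_\vit)\ge P,\qquad\mu(1+\bar u)\ge P .
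\end{equation}

\textit{Step 2: bacteria.} Let $X_i=\max_{[0,t_1]}\sqrt\psi\,x_i$. By
\eqref{eq:x}, $\psi x_i$ is nondecreasing. Multiply the identity
\[
\psi(t)^{-1/2}=1+\frac12\int_t^{t_1}d(r)\psi(r)^{-1/2}\,\mathrm dr
\]
by $\psi(t)x_i(t)$ and use this monotonicity. We obtain
\[
X_i\le x_i(t_1)+\frac12\int_0^{t_1}d(t)\sqrt{\psi(t)}\,x_i(t)\dt .
\]
Since $\sum_ix_i\le1$, summation gives $\sum_iX_i\le2-\sqrt{\psi(0)}\le2$.
Define $h_i=W^{-1}\int_0^{t_1}\psi F_i\dt$. By Jensen's inequality,
$h_i\le X_i\phi_i(\bar p_{i^-})$. Hence
\begin{equation}\label{eq:cap}
\sum_{i:\,h_i>0}\frac{h_i}{\phi_i(\bar p_{i^-})}\le2 .
\end{equation}

\textit{Step 3: selection of a path.} Let $K$ be a set of pools with
$\vit\in K$ and $\glu\notin K$, and let $E_K$ be the set of strains with
$i^-\notin K$ and $i^+\in K$. The mass
\[
N_K=w+\sum_{j\in K}p_j+\sum_{i^-\in K}x_i
\]
satisfies $z\le N_K\le1$ and $\dot N_K\le\sum_{i\in E_K}F_i-dN_K$.
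Multiplying by $\psi$ and integrating gives $\sum_{i\in E_K}h_i\ge P$.

Thus, for the edge capacities $h_i$, every cut separating $\glu$ from
$\vit$ has capacity at least $P$. By the max-flow min-cut theorem and path
decomposition \cite{ford}, there are simple paths from $\glu$ to $\vit$,
with positive weights of sum $P$, such that the paths through any edge $i$
have total weight at most $h_i$. By \eqref{eq:cap}, one of these paths,
$\pi$, satisfies
\begin{equation}\label{eq:path}
\sum_{i\in\pi}\frac1{\phi_i(\bar p_{i^-})}\le\frac2P .
\end{equation}

\textit{Step 4: a budget.} Regard $\pi$ as a cascade and set
\[
\sigma_i=\frac{\bar p_{i^-}}2,\quad y=\frac{\bar p_\vit}4,\quad
m=\frac{\bar u}8,\quad\omega=\frac12+m .
\]
The pools of $\pi$ are distinct, so $S+y+\omega\le1$. By
Remark~\ref{rk:conc} and \eqref{eq:path}, $\tau\le4/P$, so
$m+(P/8)\tau\le\omega$. By Remark~\ref{rk:conc} and \eqref{eq:alg},
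$\omega\rho(y)\ge P/8$ and $\mu(1+m)\ge P/8$. This is a budget of level
$P/8$.

Proposition~\ref{pr:static} provides an equilibrium of the cascade with
productivity at least $P/32$. Setting all other strains and pools to zero
makes it an equilibrium of the network. Hence $P\le32\Js$, which is
\eqref{eq:point}.

\textit{Step 5: integration.} Let $D(t)=\int_0^td$. Multiply
\eqref{eq:point} by $d(t_1)$ and integrate over $t_1\in[0,t_f]$. The term
$\psi(0)=e^{-D(t_1)}$ contributes at most $1$. By Fubini's theorem, $W$
contributes
\[
\int_0^{t_f}\!\!\int_t^{t_f}d(t_1)e^{-(D(t_1)-D(t))/2}\,\mathrm dt_1\dt
\le2t_f .\qedhere
\]
\end{proof}

\section{Conclusions}\label{conclusion}

For algal-bacterial cascades with increasing concave kinetics and no
mortality, the static optimum determines the best long-run productivity to
within a factor of four. Long cascades of identical strains approach this
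factor under a simple cyclic control, and they cannot do so at constant
dilution. For the networks of Section~\ref{net}, no choice of topology or
number of strains makes the gain unbounded.

Three questions remain open. The first is the best constant for a fixed
number of strains, including the case $n=1$ of \cite{asswad}. The second is
the best constant for networks, which lies between $4$ and $64$ by
Theorems~\ref{th:sharp} and~\ref{th:net}. The third is whether a uniform
bound survives mortality, light limitation or path-dependent yields, which
our proofs do not cover.

\begin{thebibliography}{99}

\bibitem{tsoi}
R.~Tsoi, F.~Wu, C.~Zhang, S.~Bewick, D.~Karig, and L.~You, ``Metabolic
division of labor in microbial systems,'' \emph{Proc. Natl. Acad. Sci.
USA}, vol.~115, no.~10, pp.~2526--2531, 2018.

\bibitem{harvey}
E.~Harvey, J.~Heys, and T.~Gedeon, ``Quantifying the effects of the
division of labor in metabolic pathways,'' \emph{J. Theor. Biol.},
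vol.~360, pp.~222--242, 2014.

\bibitem{martinez}
C.~Mart\'inez, E.~Cinquemani, H.~de~Jong, and J.-L.~Gouz\'e, ``Optimal
protein production by a synthetic microbial consortium: Coexistence,
distribution of labor, and syntrophy,'' \emph{J. Math. Biol.}, vol.~87,
art.~23, 2023.

\bibitem{asswad}
R.~Asswad, W.~Djema, O.~Bernard, J.-L.~Gouz\'e, and E.~Cinquemani,
``Optimization of microalgae biosynthesis via controlled algal-bacterial
symbiosis,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024,
pp.~589--594, arXiv:2410.08575.

\bibitem{asswad2}
R.~Asswad, J.-L.~Gouz\'e, and E.~Cinquemani, ``Single- and multi-objective
performance optimization of an algal-bacterial synthetic process,''
arXiv:2509.03096, 2025.

\bibitem{bittanti}
S.~Bittanti, G.~Fronza, and G.~Guardabassi, ``Periodic control: A frequency
domain approach,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~1,
pp.~33--38, 1973.

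\bibitem{bayen1}
T.~Bayen, A.~Rapaport, and F.-Z.~Tani, ``Optimal periodic control for
scalar dynamics under integral constraint on the input,'' \emph{Math.
Control Relat. Fields}, vol.~10, no.~3, pp.~547--571, 2020.

\bibitem{bayen2}
T.~Bayen, A.~Rapaport, and F.-Z.~Tani, ``Improvement of performances of the
chemostat used for continuous biological water treatment with periodic
controls,'' \emph{Automatica}, vol.~121, art.~109199, 2020.

\bibitem{massas1}
R.~Massas and M.~Margaliot, ``On the cost of entrainment in protein
translation,'' arXiv:2607.25435, 2026.

\bibitem{massas2}
R.~Massas and M.~Margaliot, ``Gain of entrainment in nonlinear cascades,''
arXiv:2608.15214, 2026.

\bibitem{stjohn}
P.~C. St.~John, M.~F. Crowley, and Y.~J. Bomble, ``Efficient estimation of
the maximum metabolic productivity of batch systems,'' arXiv:1610.01114,
2016.

\bibitem{smith}
H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical
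Society, 1995.

\bibitem{leboudec}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus}. Springer, 2001.

\bibitem{ford}
L.~R. Ford and D.~R. Fulkerson, \emph{Flows in Networks}. Princeton
University Press, 1962.

\bibitem{klamt}
S.~Klamt, R.~Mahadevan, and O.~H\"adicke, ``When do two-stage processes
outperform one-stage processes?'' \emph{Biotechnol. J.}, vol.~13,
art.~1700539, 2018.

\end{thebibliography}

\end{document}
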